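# Lifting the Matching Norm: Sharp Limits of Coordinatewise and Spectral Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The matching norm, whose unit ball is the central symmetrization of the Birkhoff polytope, was proposed as a third optimizer geometry beside the coordinatewise and spectral ones. We ask whether a change of parameters can reduce it to one of those two. We allow any linear parametrization, and any norm that is a symmetric function of $N$ coordinates or of $N$ singular values. For $n\times n$ blocks and $N=n^s$, the least distortion has order $n/(n^{1/4}+s)$ in the coordinatewise case and $n/(n^{1/2}+s)$ in the spectral case, until it reaches order one. Three consequences follow. Sign descent has distortion of order at least $n$ in every basis, but a redundant parametrization lowers this to $n^{3/4}$. Plain spectral descent has distortion of order $n^{1/2}$, and no reparametrization improves that order. Changing the norm helps neither class until the width is exponential in a power of $n$. The lower bounds come from one inequality comparing a random transversal of an array of matrices with its rows and columns.

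## 1. Introduction

An optimizer's geometry depends on how the model is parametrized as well as on the update rule. Sign descent takes its step from a cube, and Muon takes its step from an operator-norm ball [3, 8, 15]. If the trained parameters reach a block through a linear map, the block sees only the image of that ball. With enough parameters, the image can have a very different shape.

This matters for the case made in the Rook paper [1]. That work considers routing blocks in the Birkhoff polytope $\mathcal B_n=\operatorname{conv}(\mathcal P_n)$, where $\mathcal P_n$ is the set of permutation matrices. It argues that they need a geometry of their own, and supplies the *matching norm*, with unit ball

$$\mathcal K_n=\tfrac12(\mathcal B_n-\mathcal B_n).\tag{1}$$

Yet $\mathcal K_n$, like every centrally symmetric polytope, is the image of a large $\ell_1$ ball. So some coordinatewise method does reproduce it. The question is how many parameters this takes, and how close one can come with fewer.

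We answer this up to absolute constants. Section 2 defines the distortion of a reparametrization and shows that it controls the quality of a descent step. Section 3 gives the least distortion as a function of the width. Section 4 constructs optimal parametrizations, and Section 5 states the inequality that limits all others. Complete proofs are in the appendices. All results concern worst-case gradients.

Throughout, $C$ denotes absolute constants, and $\asymp$ means equality up to such constants.

## 2. The matching norm and its lifts

Let $\mathcal T_n$ be the space of $n\times n$ matrices with zero row and column sums. The orthogonal projection onto it is $\Pi G=HGH$, where $H=I-\mathbf 1\mathbf 1^\top/n$. We write $\|\cdot\|_{\rm m}$ for the matching norm on $\mathcal T_n$. By [1], its dual is

$$\|G\|_{\rm m*}=\tfrac12\Big[\max_{P\in\mathcal P_n}\langle G,P\rangle-\min_{P\in\mathcal P_n}\langle G,P\rangle\Big].\tag{2}$$

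A *line* is a row or a column. A *signed line* is a matrix with entries $\pm1$ on one line and zeros elsewhere.

**Proposition 1 (Closed form)** *For $D\in\mathcal T_n$, $\|D\|_{\rm m}$ is the largest $\ell_1$ norm of a line of $D$. Hence the dual unit ball is the convex hull of the matrices $\Pi L$, with $L$ a signed line.*

A *lift* is a finite-dimensional normed space $E$ with a linear surjection $A:E\to\mathcal T_n$. We consider two classes, each closed under passing to the dual norm.

- A *coordinatewise lift of width $N$* has $E=\mathbb R^N$, with a norm invariant under permutations and sign changes.
- A *spectral lift of width $N$* has $E=\mathbb R^{N\times N}$, with a unitarily invariant norm, that is, a norm of the first kind applied to the singular values.

Given a gradient $G$, steepest descent in $E$ moves the block against a maximizer $d$ of $\langle G,\cdot\rangle$ over the image of the unit ball. We call $d$ a *lifted direction*. The maximum is $h(G)=\|A^*G\|_{E^*}$, and the *distortion* of the lift is

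$$\kappa=\max_{G\ne0}\frac{h(G)}{\|G\|_{\rm m*}}\Big/\min_{G\ne0}\frac{h(G)}{\|G\|_{\rm m*}}.\tag{3}$$

After rescaling, the image of the unit ball lies between $\mathcal K_n$ and $\kappa\mathcal K_n$.

Define the alignment of $d$ with $G$ by $\operatorname{al}(G,d)=\langle G,d\rangle/(\|G\|_{\rm m*}\|d\|_{\rm m})$. The assignment oracle of [1] has alignment one. For an objective that is smooth in the matching norm, the decrease guaranteed by the descent lemma is proportional to the squared alignment.

**Proposition 2 (Distortion determines alignment)** *Every lifted direction has alignment at least $1/\kappa$. If $\kappa\ge6$, there is a gradient at which every lifted direction has alignment at most $24/\kappa$.*

## 3. The least distortion at each width

Let $\kappa_{\rm coord}(n,N)$ and $\kappa_{\rm spec}(n,N)$ be the infima of the distortion over the two classes.

**Theorem 3 (Width against distortion)** *Let $n\ge4$ and $s=\log N/\log n$. For $N\ge Cn^2\log n$ in the first formula and $N\ge n$ in the second,*

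$$\boxed{\ \kappa_{\rm coord}(n,N)\asymp1+\frac{n}{n^{1/4}+s},\qquad \kappa_{\rm spec}(n,N)\asymp1+\frac{n}{n^{1/2}+s}.\ }\tag{4}$$

*The lower bounds hold for every $N$.*

In particular, bounded distortion requires $\log N$ of order $n\log n$ in both classes. This is the order obtained by giving every permutation its own parameter.

For the three most familiar norms, no width removes the obstruction.

**Proposition 4 (Unlimited width)** *Let $n\ge4$. Over all widths, the least distortion has order $n$ when $E$ is Euclidean, $n^{3/4}$ when $E=\ell_\infty^N$, and $n^{1/2}$ when $E$ has the operator norm. If $E=\ell_\infty^N$ and $A$ is invertible, the distortion is at least $(n-1)^2/(2n)$.*

Theorem 3 also covers update rules that are not presented through a norm, such as clipping, soft signs and powers.

**Corollary 5 (Monotone update rules)** *Let $\psi$ be odd, nondecreasing and positive on $(0,\infty)$. Let $A$ be a linear surjection onto $\mathcal T_n$, and put $d(G)=A\,\psi(A^*G)$.*

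1. *If $\psi$ acts on $N\le\exp(n^{1/4}\log n)$ coordinates, some gradient has alignment at most $Cn^{-3/4}$.*
2. *If $\psi$ acts on $N\le\exp(n^{1/2}\log n)$ singular values, some gradient has alignment at most $Cn^{-1/2}$.*

The map $A$ may be the Jacobian of a nonlinear parametrization. Thus the corollary applies at every point of a Sinkhorn-parametrized router.

## 4. Three optimal lifts

Specifying a lift is the same as writing $h$ as a norm of an injective linear image of $G$.

**Proposition 6 (Constructions)** *The following functions on $\mathcal T_n$ have the stated distortions.*

1. *Let $a,b\in\mathbb R^n$ have independent entries, each a uniform sign with probability $n^{-1/2}$ and zero otherwise. Then $h(G)=\mathbb E|a^\top Gb|$ has distortion at most $4e\,n^{3/4}$.*
2. *The trace norm $h(G)=\|G\|_{S_1}$ has distortion at most $n^{1/2}$.*
3. *For $1\le r\le n$, let $h(G)=\max_Q|\langle G,Q\rangle|$, where $Q$ ranges over matchings with $r$ edges. This has distortion at most $4n/r$ and width at most $n^{2r}$.*

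The first lift is sign descent on the coefficients of sparse rank-one matrices. Talagrand [17] proved that every $d$-dimensional subspace of $L_1$ embeds with distortion at most $2$ in $\ell_1^N$ with $N\le Cd\log d$. So width $Cn^2\log n$ suffices for it. The second lift is spectral descent on the projected gradient. The third is greedy coordinate descent over partial matchings.

The exponent $3/4$ comes from a collision threshold. A random $k\times k$ block meets a fixed permutation in $k^2/n$ entries on average. Enlarging the block increases the cancellation along a line. It causes little cancellation along a permutation until $k$ reaches $\sqrt n$. The next section shows that no other design gains more.

## 5. Lines against a random transversal

For an $n\times n$ array $v=(v_{ij})$ of vectors, define

$$\mathsf Z(v)=\sum_{i=1}^n\varepsilon_i\,v_{i,J_i},\tag{5}$$

where the signs $\varepsilon_i$ and the indices $J_i\in[n]$ are independent and uniform. For the dual matching norm, a signed line has size at most one, while a random transversal has size of order $n$. Symmetric norms cannot separate the two this sharply.

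**Theorem 7 (Transversal inequality)** *Let $n\ge2$, and let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{N\times N}$. Suppose the matrices $v_{ij}$ satisfy $\|\sum_{e\in\ell}\pm v_e\|\le1$ for every line $\ell$ and all signs. Then*

$$\mathbb E\|\mathsf Z(v)\|\le C\Big(R+\frac{\log N}{\log n}\Big),\tag{6}$$

*where $R=n^{1/2}$ in general, and $R=n^{1/4}$ if all the $v_{ij}$ are diagonal.*

The gain in the diagonal case uses rows and columns together, through a scalar estimate.

**Lemma 8 (Scalar transversals)** *For every $X\in\mathbb R^{n\times n}$,*

$$\mathbb E|\mathsf Z(X)|\le2n^{-3/4}\sum_{\ell}\|X|_\ell\|_2,$$

*where the sum runs over all $2n$ lines.*

To reach an arbitrary norm, we first replace it by a maximum of polynomially many weighted sums of Ky Fan norms. For each Ky Fan norm we split the array into three parts.

- The heavy part is bounded in trace norm and contributes $R$.
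- The middle part is bounded in Frobenius norm.
- The light parts, from all scales at once, are combined into one matrix on a tensor product. Their dimension costs telescope to $O(\log nN)$, which gives the second term in (6).

## 6. Related work

The matching norm and its dual were introduced in [1], within the norm-based view of optimizers developed in [3, 15]. By Proposition 1, $\mathcal K_n$ is a central section of the signed Birkhoff polytope of Kohl, Olsen and Sanyal [9]. We know of no earlier study of its distortion.

The closest mathematical precedent is the work of Kwapień and Schütt [10], extended to metric spaces by Naor and Schechtman [14]. They obstruct embeddings into $L_1$ by bounding row sums in terms of random transversals. Lemma 8 goes in the opposite direction and needs both families of lines.

The Euclidean and operator-norm cases of Proposition 4 are routine consequences of the parallelogram law and of the cotype of the trace class [18]. The same cotype argument gives only $n^{1/2}$ for sign descent. It does not apply uniformly to the norms in Theorem 3, whose cotype constants are unbounded.

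Andoni et al. [2] use random norms to rule out a universal low-dimensional embedding target, and Rudelson [16] shows by counting that unconditional bodies far outnumber symmetric ones. Theorem 3 concerns one explicit norm and is sharp against every symmetric or unitarily invariant target.

Our proof borrows several ideas. Approximating a symmetric norm by polynomially many ordered norms appears in [2], and the discretization of concave functions in Lemma 9 is standard in interpolation theory [4]. Lemma 10 is a form of the lower noncommutative Khintchine inequality [5, 13]. We prove it with a capped version of operator scaling [6] and a fourth-moment estimate of the kind used in [7].

## 7. Limitations

The constants are not optimized, and we report no experiments. Proposition 2 concerns a single step at a worst-case gradient, so it gives no lower bound on training time. A preconditioner fixed before the gradient is seen can be absorbed into $A$, but one that depends on the current gradient is not covered. Nor are general iterative maps such as Rook's own solver. For coordinatewise widths between $(n-1)^2$ and $Cn^2\log n$, we do not determine the optimum.

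## Appendix A. Tools

We use Khintchine's inequality $\mathbb E|\sum_j\varepsilon_jx_j|\ge\|x\|_2/\sqrt3$ and three other published facts.

**(T1)** The trace class has cotype 2 [18]. With Kahane's inequality, this gives $(\sum_j\|x_j\|_{S_1}^2)^{1/2}\le C_T\,\mathbb E\|\sum_j\varepsilon_jx_j\|_{S_1}$ for an absolute constant $C_T$.

**(T2)** For independent bounded random vectors $X_i$, the Doob martingale differences $d_i$ of $\|\sum_iX_i\|$ satisfy $|d_i|\le\|X_i\|+\mathbb E\|X_i\|$. Their conditional variances are at most $\mathbb E\|X_i\|^2$ (Yurinskii; see [11, Lemma 6.16]).

**(T3)** For independent bounded random symmetric matrices $X_i$, $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$ [19, Lemma 3.4].

Write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, padded with zeros. Put $\tau_k(X)=\frac1k\sum_{t\le k}\sigma_t(X)$. This is a norm, it is nonincreasing in $k$, and

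$$\tau_k(X)\le\min\big\{\|X\|_{\rm op},\ \|X\|_F/\sqrt k,\ \|X\|_{S_1}/k\big\}.$$

A *dyadic* integer is one of $1,2,4,\dots$.

**Lemma 9 (Few profiles)** *For every unitarily invariant norm on $\mathbb R^{N\times N}$ there is a family $\mathcal F$ of at most $3N^2$ norms such that*

$$\max_{F\in\mathcal F}F(X)\le\|X\|\le16\max_{F\in\mathcal F}F(X).$$

*Each $F$ has the form $\sum_aw_a\tau_{k_a}$, where $k_1<k_2<\cdots\le N$ are dyadic and $w_{a+1}\ge2w_a>0$.*

**Proof** Let $g$ be the underlying symmetric norm on $\mathbb R^N$. Then $\|X\|=\max_y\sum_ty_t\sigma_t(X)$ over nonincreasing $y\ge0$ with $g^*(y)=1$. Fix such a $y$ and put $\phi(t)=y_1+\dots+y_t$. The function $\phi$ is nondecreasing, and $\phi(t)/t$ is nonincreasing.

For dyadic $k\le N$, let $w(k)$ be the least element of $2^{\mathbb Z}$ that is at least $\phi(k)$. Put $f_k(t)=w(k)\min(1,t/k)$. On $[N]$ we have $\phi/2\le\max_kf_k\le2\phi$.

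Keep only those $k$ whose pair $(w(k),w(k)/k)$ is maximal in the coordinatewise order. This leaves $\max_kf_k$ unchanged. Along the remaining $k$, the height $w(k)$ at least doubles and the slope $w(k)/k$ at least halves. Summing separately over $k\le t$ and $k>t$ gives $\sum_kf_k(t)\le4\max_kf_k(t)$. Hence $\phi/2\le\sum_kf_k\le8\phi$.

Set $F=\frac18\sum_kw(k)\tau_k$, summed over the remaining $k$. Summation by parts gives $F(X)\le\sum_ty_t\sigma_t(X)\le16F(X)$.

It remains to count. Each ratio $w(2k)/w(k)$ is $1$ or $2$, which allows at most $N$ sequences of ratios. Also $y_1g^*(e_1)\in[1/N,1]$, which allows at most $2+\log_2N$ values of $w(1)$. ∎

Call a family $(y_j)$ of matrices *$\theta$-bounded* if $\sum_jy_j^\top y_j\preceq\theta^2I$ and $\sum_jy_jy_j^\top\preceq\theta^2I$. Multiplying every member on the left and right by fixed contractions preserves this property. For an orthogonal projection $p$, write $p^\perp=I-p$.

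**Lemma 10 (Peeling)** *Let $V=\sum_j\varepsilon_jv_j$ and $\theta=2\,\mathbb E\tau_k(V)$. There are orthogonal projections $p,q$ of rank at most $k$ such that $(q^\perp v_jp^\perp)_j$ is $\theta$-bounded.*

**Proof** We may assume $\theta>0$. Maximize

$$\theta^2\log\det(ST)-\sum_j\operatorname{tr}(Tv_jSv_j^\top)$$

over symmetric matrices $0\prec S,T\preceq I$. The maximum is attained, since the objective tends to $-\infty$ as either matrix becomes singular.

At a maximizer, put $\Sigma=\sum_jv_j^\top Tv_j$. Hadamard's determinant inequality in an eigenbasis of $\Sigma$ shows that $S=\min(1,\theta^2/\Sigma)$, in the sense of functional calculus. Let $u_j=T^{1/2}v_jS^{1/2}$, and let $p$ be the spectral projection of $\Sigma$ for $(\theta^2,\infty)$. Then

$$\sum_ju_j^\top u_j=\min(\Sigma,\theta^2),\qquad Sp^\perp=p^\perp.$$

Define $q$ in the same way from the optimality of $T$. The family $(u_j)$ is $\theta$-bounded, and $q^\perp v_jp^\perp=q^\perp u_jp^\perp$. It remains to bound the ranks.

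Suppose $r=\operatorname{rank}p>k$. Put $a_j=u_jp$ and $U=\sum_j\varepsilon_ja_j$. Then $\mathbb E\|U\|_F^2=r\theta^2$. Expanding the fourth moment gives

$$\mathbb E\operatorname{tr}(U^\top U)^2\le\operatorname{tr}\Big(\sum_ja_j^\top a_j\Big)^2+2\operatorname{tr}\Big(\sum_ja_ja_j^\top\Big)^2\le3r\theta^4.$$

By Hölder's inequality, $\mathbb E\|U\|_{S_1}\ge r\theta/\sqrt3$. But $U$ has rank at most $r$ and is obtained from $V$ by multiplying by contractions. So

$$\mathbb E\|U\|_{S_1}\le r\,\mathbb E\tau_r(V)\le r\theta/2,$$

a contradiction. The same argument bounds the rank of $q$. ∎

## Appendix B. The transversal inequality

**Scalar case (Lemma 8).** Let $S=\sum_\ell\|X|_\ell\|_2$. Call a line large if its norm exceeds $S/\sqrt n$. There are at most $\sqrt n$ large lines. Let $X'$ keep the entries whose row and column are both large, and put $X''=X-X'$.

Cauchy–Schwarz in each row gives $\sum_{ij}|X'_{ij}|\le n^{1/4}S$. Every nonzero entry of $X''$ lies on a line that is not large, so $\|X''\|_F^2\le S^2/\sqrt n$. Therefore

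$$\mathbb E|\mathsf Z(X)|\le\frac1n\sum_{ij}|X'_{ij}|+\frac{\|X''\|_F}{\sqrt n}\le2n^{-3/4}S.\qquad∎$$

The rest of this appendix proves Theorem 7. Put $s=\log N/\log n$. For each line $\ell$ and dyadic $k$, define

$$V_\ell=\sum_{e\in\ell}\varepsilon_ev_e,\qquad\theta_\ell(k)=2\,\mathbb E\tau_k(V_\ell).$$

These numbers are nonincreasing in $k$. They always refer to the original array $v$.

**Step 1: peeled arrays.** Let $\mathcal L$ be either the set of rows or the set of columns. Suppose that each $\ell\in\mathcal L$ has orthogonal projections $p_{\ell k},q_{\ell k}$, indexed by dyadic $k$. We require that they increase with $k$, have rank at most $2k$, and equal $I$ for $k\ge N$. For an array $u$ and $e\in\ell$, put

$$y^k_e=q_{\ell k}^\perp u_ep_{\ell k}^\perp,\qquad x^k_e=u_e-y^k_e.$$

Call $u$ *peeled* if $\mathcal L$ and the projections can be chosen so that the following hold for every dyadic $k$.

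- **(a)** The family $(y^k_e)_{e\in\ell}$ is $\theta_\ell(k)$-bounded for each $\ell\in\mathcal L$.
- **(b)** $\mathbb E\|\sum_{e\in\ell}\varepsilon_ex^k_e\|_{S_1}\le2k\,\theta_\ell(k)$ for each $\ell\in\mathcal L$.
- **(c)** $\mathbb E\|\mathsf Z(x^k)\|_{S_1}\le C\frac{Rk}{n}\sum_\ell\theta_\ell(k)$, with the sum over all $2n$ lines.

We claim that $v$ is a sum of at most two peeled arrays.

In the general case, take $u=v$ and use rows. For $k<N$, let $p_{\ell k}$ and $q_{\ell k}$ be the joins of the projections supplied by Lemma 10 for $1,2,4,\dots,k$. This gives (a). The sum in (b) equals $V_\ell p_{\ell k}+q_{\ell k}V_\ell p_{\ell k}^\perp$. Each of its two terms has trace norm at most $2k\tau_k(V_\ell)$, which gives (b). By (b), (T1) and Cauchy–Schwarz,

$$\sum_{e\in\ell}\|x_e^k\|_{S_1}\le2C_T\sqrt n\,k\,\theta_\ell(k).$$

The triangle inequality now gives (c) with $R=\sqrt n$.

In the diagonal case, regard $v_e$ as a vector with coordinates $v_e(t)$, and put $\rho_\ell(t)=(\sum_{e\in\ell}v_e(t)^2)^{1/2}$. Define

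$$I_{\ell k}=\{t:\rho_\ell(t)>\theta_\ell(k)\}\quad(k<N),\qquad I_{\ell k}=[N]\quad(k\ge N).$$

These sets increase with $k$. For $k<N$ we have $|I_{\ell k}|<k$, since otherwise Khintchine's inequality would give $\mathbb E\tau_k(V_\ell)>\theta_\ell(k)/\sqrt3$. Applying Khintchine's inequality again, for every $k$,

$$\sum_{t\in I_{\ell k}}\rho_\ell(t)\le\sqrt3\,k\,\mathbb E\tau_k(V_\ell)\le k\,\theta_\ell(k).\tag{7}$$

Assign each scalar $v_{ij}(t)$ to whichever of its two lines admits $t$ into $I_{\ell k}$ later as $k$ grows. Break ties in favor of the row. This splits $v$ into a row array and a column array. For each, use the corresponding lines and the coordinate projections onto $I_{\ell k}$. Property (a) is immediate.

By the assignment rule, $x^k_e(t)\ne0$ implies $t\in I_{\ell k}$ for *both* lines through $e$. So (7) gives

$$\sum_t\Big(\sum_{e\in\ell}x^k_e(t)^2\Big)^{1/2}\le k\,\theta_\ell(k)$$

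for all $2n$ lines. This implies (b). Applying Lemma 8 for each $t$ gives (c) with $R=n^{1/4}$.

**Step 2: three parts.** Fix a peeled array $u$ and a norm $F=\sum_aw_a\tau_{k_a}$ from Lemma 9. The hypothesis of the theorem gives

$$\sum_aw_a\theta_\ell(k_a)\le2\qquad\text{for every line }\ell.\tag{8}$$

Choose a dyadic $M$ with $n^{1/8}\le M<2n^{1/8}$. Let $K(a)$ be the least power of $M$ exceeding $k_a$, so that $K(a)\le Mk_a$. List the distinct values of $K(a)$ as $K_1<\dots<K_B$. Let $K_{B+1}$ be the least power of $M$ exceeding $N$. Then $B\le1+8s$ and $K_B\le K_{B+1}\le MN$.

Define the arrays

$$m^a=y^{k_a}-y^{K(a)},\qquad z^b=y^{K_b}-y^{K_{b+1}}\quad(1\le b\le B).$$

Since $y^{K_{B+1}}=0$, we have $u=x^{k_a}+m^a+\sum_{b\le B:\,K_b>k_a}z^b$ for every $a$. Hence $F(\mathsf Z(u))\le Y+\Lambda$, where

$$Y=\sum_aw_a\Big[\frac{\|\mathsf Z(x^{k_a})\|_{S_1}}{k_a}+\tau_{k_a}(\mathsf Z(m^a))\Big],\qquad\Lambda=\sum_{b=1}^B\ \sum_{a:\,k_a<K_b}w_a\tau_{k_a}(\mathsf Z(z^b)).$$

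Because the projections are nested, for $k\le K$ and $e\in\ell\in\mathcal L$ we also have

$$y^k_e-y^K_e=y^k_e\,p_{\ell K}+q_{\ell K}\,y^k_e\,p_{\ell K}^\perp.\tag{9}$$

**Step 3: heavy and middle parts.** The two terms in (9) are orthogonal in the Frobenius inner product. So (a) gives, for $e\in\ell\in\mathcal L$,

$$\|m_e^a\|_{\rm op}\le2\theta_\ell(k_a),\qquad\sum_{e\in\ell}\|m^a_e\|_F^2\le4Mk_a\,\theta_\ell(k_a)^2.\tag{10}$$

By (c) and (8), the trace-norm terms contribute at most $CR$ to $\mathbb EY$. There are at most $L=1+\log_2N$ indices $a$. By (10), Cauchy–Schwarz and (8), the remaining terms contribute at most

$$\sum_aw_a\Big(\frac{4M}n\sum_{\ell\in\mathcal L}\theta_\ell(k_a)^2\Big)^{1/2}\le4\sqrt{ML}\le2M\log n+\frac{2L}{\log n}.$$

Thus $\mathbb EY\le C(R+s)$.

Next, write $Y=\|\mathsf Z(\xi)\|_\oplus$. Here $\xi_e=(x^{k_a}_e,m^a_e)_a$, and $\|\cdot\|_\oplus$ is the weighted sum of norms appearing in $Y$. Put $C_0=4(C_T+1)$. Combining (b), (T1), (10) and (8) gives

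$$\|\xi_e\|_\oplus\le C_0,\qquad\Big(\sum_{e\in\ell}\|\xi_e\|_\oplus^2\Big)^{1/2}\le C_0\sqrt M\quad(\ell\in\mathcal L).$$

By (T2), the martingale differences of $Y$ are bounded by $2C_0$. Their conditional variances sum to at most $\frac1n\sum_e\|\xi_e\|_\oplus^2\le C_0^2M$.

A centered variable $d$ with $|d|\le\beta$ satisfies $\log\mathbb Ee^{\lambda d}\le e^{\lambda\beta}\,\mathbb Ed^2/\beta^2$ for $\lambda>0$. Taking $\lambda=\log n/(16C_0)$, we obtain

$$\log\mathbb Ee^{\lambda Y}\le\lambda\,\mathbb EY+Mn^{1/8}\le C(R+s)\log n.\tag{11}$$

**Step 4: light parts.** Put $W_b=\sum_{a:\,k_a<K_b}w_a$. This sum is at most twice its last term, and different $b$ have different last terms. With (8), this gives

$$\sum_bW_b\,\theta_\ell(K_b)\le4,\qquad W_r/W_b\le2^{1+r-b}\quad(r\le b).\tag{12}$$

Replace each $z^b_e$ by its symmetric dilation

$$\tilde z^b_e=\begin{pmatrix}0&z^b_e\\(z^b_e)^\top&0\end{pmatrix}.$$

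By (9), $z^b_e$ has rank at most $4K_{b+1}$. For fixed $b$, restrict the $n^2$ dilations to the span of their ranges. Then pad with zeros so that they act on a space of dimension exactly $D_b=8n^2K_{b+1}$.

For $k<K_b$, the top $k$ eigenvalues of $\mathsf Z(\tilde z^b)$ are the top $k$ singular values of $\mathsf Z(z^b)$. Writing $\overline{\operatorname{tr}}$ for the normalized trace, Jensen's inequality gives

$$\lambda W_b\,\tau_k(\mathsf Z(z^b))\le\log\overline{\operatorname{tr}}\,e^{\lambda W_b\mathsf Z(\tilde z^b)}+\log(D_b/k).\tag{13}$$

On the tensor product of these $B$ spaces, define

$$\hat z_e=\sum_bW_b\ I\otimes\cdots\otimes\tilde z^b_e\otimes\cdots\otimes I.$$

Average (13) over $k=k_a$ with weights $w_a/W_b$, and sum over $b$. The normalized traces multiply, so

$$\lambda\Lambda\le\log\overline{\operatorname{tr}}\,e^{\lambda\mathsf Z(\hat z)}+\Delta,\qquad\Delta=\sum_b\ \sum_{a:\,k_a<K_b}\frac{w_a}{W_b}\log\frac{D_b}{k_a}.\tag{14}$$

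We first bound $\Delta$. If $K(a)=K_c$ with $c\le b$, then

$$\log(D_b/k_a)\le\log(8n^2M)+\sum_{r=c}^b\log(K_{r+1}/K_r).$$

For fixed $b$, the term indexed by $r$ has total weight $W_r/W_b$. By (12), these weights sum over $b\ge r$ to at most $4$. Hence

$$\Delta\le B\log(8n^2M)+4\log(MN)\le C(1+s)\log n.$$

Now consider the trace. The expression $\|\sum_eX_e^\top X_e\|_{\rm op}^{1/2}$ is a norm on families of matrices. So (a) and (12) give

$$\Big\|\sum_{e\in\ell}\hat z_e^2\Big\|_{\rm op}^{1/2}\le\sum_b2W_b\,\theta_\ell(K_b)\le8\qquad(\ell\in\mathcal L).$$

The summands $X_i=\varepsilon_i\hat z_{i,J_i}$ therefore satisfy $\|X_i\|_{\rm op}\le8$ and $\sum_i\mathbb EX_i^2=\frac1n\sum_e\hat z_e^2\preceq64I$. Their laws are invariant under negation, so

$$\log\mathbb Ee^{\lambda X_i}\preceq\mathbb E\cosh(\lambda X_i)-I\preceq\frac{e^{8\lambda}}{64}\,\mathbb EX_i^2.$$

Since $e^{8\lambda}\le n^{1/8}$, (T3) and (14) yield

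$$\log\mathbb Ee^{\lambda\Lambda}\le n^{1/8}+\Delta\le C(R+s)\log n.\tag{15}$$

**Step 5: conclusion.** For every $F\in\mathcal F$, we have bounded $F(\mathsf Z(v))$ by a sum of at most four variables, each satisfying (11) or (15). Hölder's inequality gives

$$\log\mathbb Ee^{\lambda F(\mathsf Z(v))/4}\le C(R+s)\log n.$$

Using $|\mathcal F|\le3N^2$ and Jensen's inequality,

$$\mathbb E\max_{F\in\mathcal F}F(\mathsf Z(v))\le\frac4\lambda\big[\log(3N^2)+C(R+s)\log n\big]\le C(R+s).$$

Lemma 9 completes the proof. ∎

## Appendix C. Remaining proofs

**Closed form (Proposition 1).** Every line of a matrix in $\mathcal K_n$ has $\ell_1$ norm at most one. Conversely, suppose $D\in\mathcal T_n$ has this property. Its positive and negative parts $D^\pm$ have the same line sums, all at most $1/2$.

Let $\alpha$ and $\beta$ be the vectors of row and column deficits of $2D^+$ from one, and let $t$ be their common total. Put $W=\alpha\beta^\top/t$, or $W=0$ if $t=0$. Both matrices $2D^\pm+W$ are doubly stochastic, and half their difference is $D$.

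Thus $\|D\|_{\rm m}=\max_L\langle\Pi L,D\rangle$ over signed lines, and the second claim follows by polarity. ∎

**Alignment (Proposition 2).** Rescale so that the ratio in (3) has minimum $1$ and maximum $\kappa$. A lifted direction satisfies $\langle G,d\rangle\ge\|G\|_{\rm m*}$ and $\|d\|_{\rm m}\le\kappa$. This proves the first claim.

For the second, choose $G_0,G_1$ of dual matching norm one with $h(G_0)=1$ and $h(G_1)=\kappa$. Put $G=G_0+3G_1/\kappa$. Then $2\le h(G)\le4$ and $\|G\|_{\rm m*}\ge1/2$. Any lifted direction at $G$ has $\langle G_0,d\rangle\le1$, so $\|d\|_{\rm m}\ge\langle G_1,d\rangle\ge\kappa/3$. Its alignment is therefore at most $24/\kappa$. ∎

**Constructions (Proposition 6).** In parts 1 and 3, $h$ is a seminorm on all matrices, invariant under row and column permutations. Since $\mathbf 1\mathbf 1^\top/n$ is an average of permutation matrices, $h(\Pi L)\le4h(L)$. Proposition 1 then gives

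$$h(G)\le4\max_Lh(L)\,\|G\|_{\rm m*}\qquad(G\in\mathcal T_n).$$

In part 1, a signed line has $h(L)=n^{-1/2}\,\mathbb E|\sum_jb_j|\le n^{-1/4}$. For the lower bound, fix a permutation $\pi$. Multiply both $a_i$ and $b_{\pi(i)}$ by a fresh sign, independently for each $i$. This preserves the law of $(a,b)$. Averaging over the fresh signs and applying Jensen's inequality gives

$$h(G)\ge\mathbb E\Big|\sum_ia_ib_{\pi(i)}G_{i\pi(i)}\Big|\ge\frac1n\Big(1-\frac1n\Big)^{n-1}\sum_i|G_{i\pi(i)}|.$$

The last step keeps only the events on which exactly one product $a_ib_{\pi(i)}$ is nonzero. Hence $h(G)\ge\|G\|_{\rm m*}/(en)$.

In part 3, $h(L)\le1$. Averaging over the $r$-edge subsets of a permutation gives $h(G)\ge(r/n)\|G\|_{\rm m*}$.

For part 2, (1) and Proposition 1 give $\|D\|_{\rm op}\le\|D\|_{\rm m}\le\sqrt n\,\|D\|_{\rm op}$ on $\mathcal T_n$. The map $\Pi$ is a contraction in operator norm, so the dual of this norm on $\mathcal T_n$ is the trace norm. ∎

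**Least distortion (Theorem 3).** Parts 1 and 2 of Proposition 6, with [17], give the upper bounds when $s\le n^{1/4}$ and $s\le n^{1/2}$, respectively. For larger $s$, use part 3 with $r=\min(n,\lfloor s/2\rfloor)$. In the spectral case, place its coordinates on a diagonal. All these lifts can be padded to width $N$.

For the lower bounds, rescale a given lift so that $\|G\|_{\rm m*}\le h(G)\le\kappa\|G\|_{\rm m*}$. Let $m=\lfloor n/2\rfloor$. For $i,j\in[m]$, put

$$\Gamma_{ij}=(e_{2i-1}-e_{2i})(e_{2j-1}-e_{2j})^\top\in\mathcal T_n,\qquad v_{ij}=\frac{A^*\Gamma_{ij}}{2\kappa}.$$

A signed sum along a line of $\Gamma$ is supported on two lines and has entries in $[-1,1]$. By (2), its dual matching norm is at most $2$. So the $m\times m$ array $v$ satisfies the hypothesis of Theorem 7 in $E^*$. For a coordinatewise lift, we regard its vectors as diagonal matrices.

Suppose $J_1,\dots,J_m$ take $c$ distinct values. Choose one index $i$ for each value, and let $D=\frac12\sum_i\varepsilon_i\Gamma_{i,J_i}$ over the chosen indices. Then $\|D\|_{\rm m}=1$ and $\langle\mathsf Z(\Gamma),D\rangle=2c$. Since $\mathbb Ec\ge m/2$,

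$$\mathbb E\|\mathsf Z(v)\|_{E^*}\ge\frac{m}{2\kappa}.\tag{16}$$

Comparing with (6), and using $\kappa\ge1$, proves (4). ∎

**Unlimited width (Proposition 4).** Apply (16) with the following estimates, none of which depends on the width.

- If $E^*$ is Euclidean, then $\mathbb E\|\mathsf Z(v)\|^2=\frac1m\sum_e\|v_e\|^2\le1$.
- If $E^*=\ell_1^N$, Lemma 8 and Khintchine's inequality in each coordinate give $\mathbb E\|\mathsf Z(v)\|\le4\sqrt3\,m^{1/4}$.
- If $E^*$ has the trace norm, (T1) gives $\mathbb E\|\mathsf Z(v)\|\le\frac1m\sum_e\|v_e\|\le C_T\sqrt m$.

John's ellipsoid theorem and Proposition 6 give the matching upper bounds.

Finally, let $E=\ell_\infty^N$ with $A$ invertible, so that $N=(n-1)^2$. Keep the normalization above, and put $D_t=Ae_t$. Each $D_t$ lies on the boundary of the image of the cube, and this image contains $\mathcal K_n$. So $D_t$ has a line of $\ell_1$ norm at least one.

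A randomly signed line $L$ crossing that line at the entry $e$ has $\mathbb E|\langle L,D_t\rangle|\ge|(D_t)_e|$. For a uniformly random signed line, it follows that $\mathbb E|\langle L,D_t\rangle|\ge1/(2n)$. Therefore

$$\kappa\ge\mathbb E\,h(\Pi L)=\sum_t\mathbb E|\langle L,D_t\rangle|\ge\frac{(n-1)^2}{2n}.\qquad∎$$

**Monotone rules (Corollary 5).** Put $\Psi(x)=\int_0^x\psi$. In the coordinatewise case, give $E^*$ the norm with unit ball $\{x:\sum_t\Psi(x_t)\le1\}$. In the spectral case, use singular values in place of coordinates.

In both cases $\psi(x)$ is a subgradient of the defining convex function; for singular values, see [12]. So at a boundary point $x$, a positive multiple of $\psi(x)$ maximizes $\langle x,\cdot\rangle$ on the unit ball of $E$. Consequently $d(G)$ is a positive multiple of a lifted direction whenever $h(G)=1$.

If $\kappa\ge6$, scale the gradient of Proposition 2 so that $h(G)=1$. Its alignment with $d(G)$ is at most $24/\kappa$. If $\kappa<6$, this bound holds trivially. Theorem 3 supplies the required lower bound on $\kappa$. ∎
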